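# The Exact Asymptotic Minimax Risk for a Treatment Effect with Missing Outcomes and Many Baseline Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic minimax risk for the average treatment effect in a balanced randomized experiment with at most $d$ baseline categories, a binary surrogate, and a binary outcome that is missing at random with known arrival floor $q$. Put $L=\log(e+(1-q)d)$ and $\gamma=d/(nL)$. As $n\to\infty$, uniformly over $d\ge1$ and over $q$ bounded away from zero, the minimax squared-error risk is
$$
(1+o(1))\Big\{\frac1{nq}+(1-q)^2\Psi_q(\gamma)^2\Big\},
$$
where $\Psi_q$ is the value of an approximation problem for band-limited functions in the plane. For $q\ge9/10$ we solve this problem: $\Psi_q(\gamma)=\psi/(1+q)$, where
$$
\psi=\gamma\Big(\frac\pi2-2\arctan\psi\Big).
$$
This closed form fails for small $\gamma$ when $q\le1/2$. When the second term of the risk dominates, the minimax expected length of honest connected intervals with fixed noncoverage $\alpha\in(0,1/2)$ is asymptotic to $2(1-\alpha)(1-q)\Psi_q(\gamma)$. The proofs replace polynomial approximation and moment matching by a sharp frequency cutoff for sparse counts.

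## 1 Introduction

This paper determines how much of the error caused by missing outcomes can be removed by adjusting for a baseline covariate with many categories.

CausalSmith [2026] studies a balanced randomized experiment in which each outcome arrives with probability at least $q\in[1/2,1]$, given baseline category, treatment and surrogate. It shows that the minimax risk has order
$$
\frac1n+(1-q)^2\min\Big\{1,\frac{d}{n\log(e+n)}\Big\}^2,
$$
with an upper constant larger than $e^{128}$. The order leaves the value of adjustment undetermined. At the critical scale $d\asymp n\log n$, it does not distinguish the best estimator from one that ignores the baseline.

Theorem 1 gives the risk up to a factor $1+o(1)$. One formula covers the parametric, intermediate, critical and saturated regimes. It holds for all floors bounded away from zero, including floors that tend to one at any speed. Theorem 2 gives the exact honest interval length when dimension dominates sampling error. Theorem 3 makes the formula explicit for $q\ge9/10$. In that range, if $d=o(nL)$, the risk is asymptotic to
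$$
\frac1{nq}+\left[\frac\pi2\cdot\frac{1-q}{1+q}\cdot\frac{d}{n\log(e+(1-q)d)}\right]^2 .
$$

The proofs rest on a cutoff. Let $\lambda$ be the expected number of records in a cell. The unbiased estimator of $\cos(\sigma\sqrt\lambda)$ has variance roughly $e^{\sigma^2/4}$. A correction for missing outcomes, summed over $d$ categories, can therefore use frequencies up to $\sigma=2\sqrt L$. We show that it can use nothing higher, because prior perturbations above this frequency can be made undetectable. The two bounds are then the primal and dual forms of one approximation problem, so they agree exactly.

Section 2 reviews earlier work, Sections 3 and 4 give the setup and results, and Sections 5 and 6 discuss them. The appendices contain the proofs.

## 2 Related work

The model, both criteria and the order of the risk are due to CausalSmith [2026]. We also borrow two ideas from that paper: weighting a correction by the missing mass of a cell, and using priors that tie the sign of the outcome to the arrival probability. For observational studies with discrete confounders, Zeng et al. [2024, Theorem 2] prove a lower bound of order $1/n+(d/(n\log n))^2$. Tan and Syrgkanis [2026, Section 6.2] report a matching upper bound. These results hold up to constants. Sudijono et al. [2026] obtain sharp minimax results for randomized experiments with fully observed outcomes.

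The gain from $n$ to $n\log n$ comes from large-alphabet functional estimation [Jiao et al., 2015; Wu and Yang, 2016, 2019]. That work approximates the functional by a polynomial on a short interval and matches moments for the converse. The two sides use different degrees and intervals, so their constants differ. Polyanskiy and Wu [2019] relate the two sides by convex duality and complex analysis, again up to constants. Our duality argument follows their viewpoint.

Exact minimax constants go back to Pinsker [1980]. The closest precedent is Cai and Low [2011], who show that Bernstein's constant governs estimation of the mean absolute value of bounded Gaussian means. Approximation by band-limited functions is Bernstein's theory, and the extremal function in Lemma 1 is of the classical Bernstein–Szegő kind [Akhiezer, 1956]. We are not aware of an earlier exact risk formula for a treatment effect in the $n\log n$ regime.

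## 3 Setup and statistical criteria

Write $\delta=1-q$. The relation $u\sim v$ means $u/v\to1$.

**Definition 1 (Law class).** For $q\in(0,1]$, the class $\mathcal M(d,q)$ contains the laws $P$ of $(X,S(0),S(1),Y(0),Y(1),A,S,Y,R)$ with the following properties.

- $X$ takes at most $d$ values, and all other coordinates are binary.
- $A$ is a fair coin independent of $(X,S(0),S(1),Y(0),Y(1))$.
- $(S,Y)=(S(A),Y(A))$.
- $R\perp Y\mid(X,A,S)$, and $P(R=1\mid X,A,S)\ge q$ almost surely.

We observe $n$ independent copies of $(X,A,S,R,RY)$. The target is $\tau=E_P[Y(1)-Y(0)]$.

**Definition 2 (Criteria).** The minimax risk is
$$
R^*_{n,d,q}=\inf_T\sup_{P\in\mathcal M(d,q)}E_P(T-\tau)^2 .
$$
A connected interval is honest if it covers $\tau$ with probability at least $1-\alpha$ under every $P\in\mathcal M(d,q)$. The infimum of the worst-law expected length over honest intervals is $L^*_{n,d,q,\alpha}$.

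Let $\mathcal B_\sigma$ be the class of bounded continuous real functions whose Fourier transform is supported in the closed ball of radius $\sigma$. For $\xi\in\mathbb R^2$ put
$$
t_q(\xi)=\xi_1^2+q\xi_2^2 .
$$
A point $\xi$ represents a cell with expected size $|\xi|^2$, of which $t_q(\xi)$ arrives and $\delta\xi_2^2$ is missing. The arrival probabilities obtained in this way fill $[q,1]$.

**Definition 3 (Approximation problem).** A pair $(\varepsilon,\kappa)\in[0,\infty)^2$ is $q$-admissible if some $G\in\mathcal B_1$ satisfies
$$
|\xi_2^2-t_q(\xi)G(\xi)|\le\varepsilon+\kappa|\xi|^2\qquad\text{for all }\xi\in\mathbb R^2 .
$$
For $\gamma>0$, let $\Psi_q(\gamma)$ be the infimum of $\gamma\varepsilon/2+\kappa$ over admissible pairs. Let $\psi(\gamma)$ be the unique root in $(0,1)$ of $\psi=\gamma(\pi/2-2\arctan\psi)$.

**Definition 4 (Benchmark).**
$$
L=\log(e+\delta d),\qquad \gamma=\frac d{nL},\qquad r_{n,d,q}=\frac1{nq}+\delta^2\Psi_q(\gamma)^2 .
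$$

## 4 Exact minimax estimation and honest inference

The estimator starts by imputing each missing outcome with the arrived mean of its cell. It then adds a correction that replaces the imputation bias by a rescaled residual from Definition 3. In sparse categories the correction pools the counts of both arms, which balanced randomization permits. Lemma 5 gives the construction.

**Theorem 1 (Exact minimax risk).** For every $q_0\in(0,1)$,
$$
\lim_{n\to\infty}\ \sup_{d\ge1,\ q\in[q_0,1]}\left|\frac{R^*_{n,d,q}}{r_{n,d,q}}-1\right|=0 .
$$

**Theorem 2 (Exact honest length).** Fix $\alpha\in(0,1/2)$ and $q_0\in(0,1)$. Along any sequence with $q\in[q_0,1]$ and $n\delta^2\Psi_q(\gamma)^2\to\infty$,
$$
L^*_{n,d,q,\alpha}\sim2(1-\alpha)\,\delta\,\Psi_q(\gamma).
$$

**Theorem 3 (Closed form).** For all $q\in(0,1]$ and $\gamma>0$,
$$
\frac{\psi(\gamma)}{1+q}\le\Psi_q(\gamma)\le\frac{\psi(\gamma/q)}{1+q}.
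$$
If $q\ge9/10$, the first inequality is an equality for every $\gamma$. If $q\le1/2$, it is strict for all sufficiently small $\gamma$.

## 5 Statistical implications

Fix $q\in[9/10,1)$. With unrestricted dimension, the best root mean squared error tends to $\delta/(1+q)$, and an estimator that ignores the baseline attains it. At finite $\gamma$, optimal adjustment leaves the fraction $\psi(\gamma)$ of that error. As $d\to\infty$, the sample size needed to reach a given fraction $\psi\in(0,1)$ is
$$
n\sim\frac{\pi/2-2\arctan\psi}{\psi}\cdot\frac d{\log d}.
$$
Halving the error takes about $1.29\,d/\log d$ records.

The logarithmic gain is $\log(\delta d)$ rather than $\log n$. If $\delta=n^{-a}$ and $d=n^b$, with $a\ge0$, $b\le1$ and $b-a>1/2$, then $L\sim(b-a)\log n$. No single constant therefore makes the earlier rate formula exact.

The lower bound uses only surrogates with $S(0)=S(1)$, while the upper bound allows treatment to affect the surrogate arbitrarily. That extra freedom has no first-order cost.

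## 6 Limitations and future work

The results are asymptotic, and we give no rate for the $o(1)$ term. They do not yield a tuned procedure at ordinary sample sizes. For $q<9/10$, the value $\Psi_q$ is characterized and bounded but not evaluated, and we do not locate the floor at which the closed form first fails. Floors tending to zero are not covered, nor is the exact interval length when sampling error matters. Observational studies lead to a different extremal problem, which we do not treat.

# Appendices

Fix $q_0$. Call a sequence $(d_n,q_n)$ with $q_n\in[q_0,1]$ *regular* if $q\to q_*$, $\gamma\to\gamma_*\in[0,\infty]$, and $\delta d$ is either bounded or tends to infinity. Every sequence has a regular subsequence, so it suffices to treat these.

Throughout, $\eta\in(0,1/10)$ is fixed while $n\to\infty$. The symbol $o_\eta(1)$ denotes a quantity that does not depend on $n$ and vanishes as $\eta\to0$. Constants $C$ may depend on $q_0$, $\eta$ and fixed auxiliary functions, but not on $n$ or the law. Appendix D states the classical results that we use.

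## A Approximation and estimation bounds

### A.1 The approximation problem

Call $B=\xi_2^2-t_qG$ the *residual* of $G$. Call $G$ *simple* if it has the form $G_1(|\xi|^2)+(\xi_2^2-\xi_1^2)G_2(|\xi|^2)$.

A *profile of type $\sigma$* is an entire function $f$, real on $\mathbb R$, such that
$$
|f(z)|\le C_k(1+|z|)^{-k}e^{\sigma|\operatorname{Im}\sqrt z|}\qquad\text{for every }k .
$$
By Cauchy's estimates, its derivatives are profiles of the same type. The identity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ gives
$$
\Big|\operatorname{Im}\sqrt{\textstyle\sum_ia_i\zeta_i^2}\Big|\le|\operatorname{Im}\zeta|\qquad(\zeta\in\mathbb C^m,\ 0\le a_i\le1).\tag{1}
$$

Fix a profile $V$ of type $1/2$ with $V(0)=1$ and $0\le V\le1$ on $[0,\infty)$. For example, let $V(s^2)$ be the squared characteristic function of a smooth even density supported in $[-1/4,1/4]$. In any dimension, $W_\eta(\xi)=V(\eta^2|\xi|^2)$ is a Schwartz function in $\mathcal B_\eta$. The function
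$$
G_q^0=\xi_2^2\,\frac{1-V(t_q)}{t_q}\in\mathcal B_{1/2}
$$
has the Schwartz residual $B_q^0=\xi_2^2V(t_q)$.

If $G$ witnesses an admissible pair $(\varepsilon,\kappa)$, put $G_\eta=G^0_q+W_\eta(G-G_q^0)\in\mathcal B_{1+\eta}$. Both $G_\eta-G_q^0$ and the residual $B_\eta=W_\eta B+(1-W_\eta)B_q^0$ are Schwartz functions, and
$$
|B_\eta|\le(\varepsilon+\kappa|\xi|^2)W_\eta+o_\eta(1).\tag{2}
$$
The last term does not depend on $G$ or $\xi$.

A *certificate* for $(q,\gamma)$ is a finite signed measure $\mu$ on $\mathbb R^2\setminus\{0\}$ whose Fourier transform vanishes in the open unit disc and which satisfies
$$
\int\frac{d|\mu|}{t_q}\le\frac\gamma2,\qquad\int\frac{|\xi|^2}{t_q}\,d|\mu|\le1.\tag{3}
$$
Its *value* is $\int(\xi_2^2/t_q)\,d\mu$. For $G\in\mathcal B_1$, it annihilates the Schwartz function $G(a\xi)W_\eta(\xi)$ when $0<a<1-\eta$. By dominated convergence it annihilates $G$. Its value therefore equals $\int(B/t_q)\,d\mu$, and is at most $\Psi_q(\gamma)$.

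**Lemma 1 (Explicit extremal pair).** Let $\gamma>0$ and $\psi=\psi(\gamma)$.

(a) There are $\varepsilon,\kappa>0$ with $\gamma\varepsilon/2+\kappa=\psi$ and an entire function $f$, real on $\mathbb R$, such that
$$
f(0)=0,\quad f'(0)=1,\quad |f(z)|\le C(1+|z|)e^{|\operatorname{Im}\sqrt z|},\quad |f(z)|\le\varepsilon+\kappa z\ \text{ for }z\ge0 .
$$

(b) For every $q$ there is a certificate of value $\psi/(1+q)$ that changes sign when the coordinates are exchanged.

(c) The two inequalities of Theorem 3 hold. For $q=1$, a simple function attains the infimum $\Psi_1(\gamma)$.

*Proof.* 1. Put $p=1/\gamma$, $\phi=p\psi$, $\varrho=p^2+\phi^2$ and $\Phi(s)=s+2\arctan(s/p)$. The equation for $\psi$ says that $\Phi(\phi)=\pi/2$. With $s^2=z+\phi^2$, define the entire functions
$$
\begin{aligned}
F(z)&=(\varrho+z)\cos\Phi(s)=(p^2-s^2)\cos s-2ps\sin s,\\
H(z)&=(\varrho+z)\frac{\sin\Phi(s)}s=(p^2-s^2)\frac{\sin s}s+2p\cos s .
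\end{aligned}
$$
Then $F(0)=0$ and $F'(0)=-(\varrho+2p)/(2\phi)$. Take $\kappa=2\phi/(\varrho+2p)$, $\varepsilon=\kappa\varrho$ and $f=-\kappa F$. Since $\gamma\varepsilon/2+\kappa=\phi/p=\psi$, this proves (a).

2. We have $2isH=e^{is}(p+is)^2-e^{-is}(p-is)^2$, and the two terms differ in modulus unless $s$ is real. Hence the zeros of $H$ are $z_k=s_k^2-\phi^2>0$, where $\Phi(s_k)=k\pi$ and $k\ge1$. They are simple. Put
$$
c_k=-\frac{H(0)}{z_kH'(z_k)},\qquad\text{where }H(0)=\frac\varrho\phi .
$$
Then $c_k=O(k^{-2})$, and $c_k$ has sign $(-1)^{k+1}$.

On the squares $\max(|\operatorname{Re}s|,|\operatorname{Im}s|)=(j+\frac12)\pi$, we have $|H|\ge c|s|e^{|\operatorname{Im}s|}$ for large $j$. Each of the functions
$$
\frac{\cos(\omega\sqrt z)}{zH}\quad(|\omega|\le1),\qquad\frac{F}{z(\varrho+z)H},\qquad\frac{F}{z^2(\varrho+z)H}
$$
is therefore $O(|z|^{-3/2})$ on the corresponding contours in the $z$-plane, and its residues sum to zero. Using $F(z_k)=(-1)^k(\varrho+z_k)$ and $F(-\varrho)/H(-\varrho)=p$, we obtain in turn
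$$
\sum_kc_k\cos(\omega\sqrt{z_k})=1,\qquad
\sum_k|c_k|=\frac{pH(0)}\varrho=\frac1\psi,\qquad
\sum_k\frac{|c_k|}{z_k}=-\frac{F'(0)}\varrho-\frac{pH(0)}{\varrho^2}=\frac1{2\phi}.
$$

3. Put mass $c_k/2$ at each of the points $(0,\pm\sqrt{z_k})$ and mass $-c_k/2$ at each of $(\pm\sqrt{z_k},0)$. Multiply this measure by $q\psi/(1+q)$. By the first identity, its Fourier transform vanishes on $[-1,1]^2$ and its value is $\psi/(1+q)$. The other two identities give equality in (3). This proves (b) and the lower bound in (c).

4. Writing $t=t_q(\xi)$, take
$$
G=\frac1{1+q}\Big\{1+(\xi_2^2-\xi_1^2)\frac{t-f(t)}{t^2}\Big\}.
$$
This function is bounded, and it lies in $\mathcal B_1$ by (1). Its residual is $(\xi_2^2-\xi_1^2)f(t)/((1+q)t)$, whose modulus is at most $(\varepsilon/q+\kappa|\xi|^2)/(1+q)$. Applying (a) at $\gamma/q$ gives the upper bound. For $q=1$ the two bounds agree and $G$ is simple. ∎

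**Lemma 2 (Regularity and duality).** Let $q,q'\in[q_0,1]$.

(a) The function $\Psi_q$ is concave and nondecreasing, and $\Psi_q(\gamma)\asymp\min(1,\gamma)$. As $q'\to q$, $\Psi_{q'}(\gamma)/\Psi_q(\gamma)\to1$ uniformly in $\gamma$.

(b) $\lim_{\gamma\to0}\Psi_q(\gamma)/\gamma=\frac12\inf\{\varepsilon:(\varepsilon,0)\text{ is }q\text{-admissible}\}$. For $q=1$, simple functions suffice in this infimum.

(c) For every $\gamma>0$ there is a certificate of value $\Psi_q(\gamma)$.

*Proof.* (a) An infimum of nondecreasing affine functions is concave and nondecreasing. The order follows from Lemma 1(c). If $G$ has $q$-residual $B$, then $G-G_q^0+G^0_{q'}$ has $q'$-residual
$$
\frac{t_{q'}}{t_q}B+\Big(B^0_{q'}-\frac{t_{q'}}{t_q}B_q^0\Big).
$$
The bracket has modulus at most $C|q-q'|\min(1,|\xi|^2)$. Hence $\Psi_{q'}\le(1+C|q-q'|)\Psi_q$, and we may exchange $q$ and $q'$.

(b) By (a), the limit $a$ exists and is finite. It is clearly at most the right side. As $\gamma\to0$, nearly optimal pairs have $\varepsilon\le2a+o(1)$ and $\kappa\to0$. For fixed $\eta$, (2) then gives $\|B_\eta\|_\infty\le2a+o(1)+o_\eta(1)$. The function $G_\eta(\xi/(1+\eta))$ lies in $\mathcal B_1$, and its residual is bounded by $(1+\eta)^2\|B_\eta\|_\infty$. Let $\eta\to0$. For $q=1$, these operations preserve simplicity.

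(c) On $C_0(\mathbb R^2)$ define the seminorm
$$
\|h\|_\gamma=\inf\{\gamma\varepsilon/2+\kappa:\ \varepsilon,\kappa\ge0,\ |h|\le\varepsilon+\kappa|\xi|^2\}.
$$
For every Schwartz function $\Gamma\in\mathcal B_1$, we have $\|B_q^0-t_q\Gamma\|_\gamma\ge\Psi_q(\gamma)$. The Hahn–Banach and Riesz theorems give a measure $\nu$ that annihilates all such $t_q\Gamma$ and satisfies
$$
\Big|\int h\,d\nu\Big|\le\|h\|_\gamma,\qquad\int B_q^0\,d\nu\ge\Psi_q(\gamma).
$$
The first inequality implies $|\nu|(\mathbb R^2)\le\gamma/2$ and $\int|\xi|^2d|\nu|\le1$. Thus $\mu=t_q\nu$ is a certificate, and its value is $\int B_q^0\,d\nu$. ∎

### A.2 Uniform estimation control

**Lemma 3 (Radial expansion).** Let $\Gamma\in\mathcal B_{\sigma_0}$ be a Schwartz function on $\mathbb R^m$ that is even in each coordinate, and let $\sigma>\sigma_0$. In the norm $\sup_\zeta(1+|\zeta|^2)|\Gamma(\zeta)|$, it is a limit of finite sums of terms
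$$
Q(\zeta_1^2,\dots,\zeta_m^2)\,f(|\zeta|^2),
$$
where $Q$ is a polynomial and $f$ is a profile of type $\sigma$.

*Proof.* Take a smooth radial cutoff $\chi$ that equals one on the ball of radius $\sigma_0$ and is supported in the ball of radius $\sigma$. Choose real polynomials $Q_k$, even in each coordinate, that converge to $\widehat\Gamma$ in $C^2$ on the larger ball. The inverse Fourier transforms of $Q_k\chi$ converge to $\Gamma$ in the stated norm. The inverse transform of $\chi$ is $f(|\zeta|^2)$ for a profile $f$ of type $\sigma$, as restriction to one axis shows. Applying $Q_k(-i\nabla)$ to it gives a sum of the required form. ∎

**Lemma 4 (Unbiased Poisson estimation).** Let $N_1,\dots,N_m$ be independent Poisson variables with means $x_i$. Let $F$ be entire and real on $\mathbb R^m$, with $|F(z)|\le Ce^{C|z|}$. Then the statistic $\widehat F=\sum_k\partial^kF(0)\prod_i\binom{N_i}{k_i}$ has mean $F(x)$, and
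$$
E\widehat F^{\,2}\le E\big|F(x_1+\sqrt{x_1}Z_1,\dots,x_m+\sqrt{x_m}Z_m)\big|^2,
$$
where the $Z_i$ are independent complex normal variables with density $e^{-|z|^2}/\pi$. Moreover, if $z=z_0+\sqrt{z_0}Z$ with $z_0\ge0$, then
$$
|\operatorname{Im}\sqrt z|\le|Z|/2,\qquad z_0\le2|z|+|Z|^2.\tag{4}
$$

*Proof.* Unbiasedness follows from the absolutely convergent Taylor series. The function $e^{a\cdot z}$ corresponds to the statistic $\prod_i(1+a_i)^{N_i}$. For real vectors $a$ and $b$, the Poisson and Gaussian inner products both equal $\exp\sum_ix_i(a_i+b_i+a_ib_i)$. Differentiating at zero gives equality of second moments for polynomials. For general $F$, pass to the limit along its Taylor polynomials, using Fatou's lemma on the left and dominated convergence on the right.

For (4), note that $z_0|Z|^2=|z-z_0|^2\ge2z_0(|z|-\operatorname{Re}z)=4z_0(\operatorname{Im}\sqrt z)^2$. Also $z_0\le|z|+z_0/2+|Z|^2/2$. ∎

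**Lemma 5 (Upper bound).** Along a regular sequence, there is an estimator $T$ based on a Poisson number of records, with mean $n'=n-n^{2/3}$, such that uniformly over $\mathcal M(d,q)$,
$$
|ET-\tau|\le\{1+o_\eta(1)+o(1)\}\,\delta\Psi_q(\gamma)+o(n^{-1/2}),\qquad
\operatorname{Var}T\le\frac1{nq}+o(r_{n,d,q}).
$$

*Proof.* 1. *Notation.* In the cell $j=(x,a,s)$, let $N_j^+,N_j^-,M_j$ count arrived successes, arrived failures and missing outcomes. These are independent Poisson variables, with means $t_j^+,t_j^-,w_j$. Put
$$
N_j=N_j^++N_j^-,\quad t_j=t_j^++t_j^-,\quad\lambda_j=t_j+w_j,\quad m_j=\frac{t_j^+-t_j^-}{t_j},
$$
with $0/0=0$. Definition 1 gives
$$
w_j\le\delta\lambda_j,\qquad\sum_j\lambda_j=n',\qquad n'\tau=\sum_j(2a-1)\lambda_jm_j .
$$
Each estimator below has the form $T=\sum_j(2a-1)T_j/n'$.

2. *Cell-mean imputation.* Let $T_j^0=(N_j+M_j)(N_j^+-N_j^-)/N_j$, and drop the index $j$. Its mean is $m(\lambda-we^{-t})$, and its variance is
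$$
(1-m^2)\,E\big[(N+M)^2/N;\,N>0\big]+m^2\operatorname{Var}\big(N+M-M1\{N=0\}\big).
$$
We have $E[1/N;N>0]\le\min(2/t,\ 1/t+3/t^2)$. So the expectation is at most $\lambda^2/t+3(w/t)^2+2w/t$. The last variance is at most $\lambda+(w^2+w+2wt)e^{-t}$. Hence
$$
\operatorname{Var}T_j^0\le\lambda_j/q+C\delta.\tag{5}
$$

3. *Two easy cases.* If $\delta d$ is bounded, take $T_j=T_j^0$. The bias is $O(\delta d/n)$, and (5) bounds the variance.

If $\gamma_*=\infty$, take $T_j=2(N_j^+-N_j^-)/(1+q)$. The variance is at most $1/(qn')$. The bias is at most $\delta/(1+q)$, which is asymptotic to $\delta\Psi_q(\gamma)$ by Lemma 1(c).

Assume from now on that $\delta d\to\infty$ and $\gamma_*<\infty$.

4. *The desired residual.* By Lemma 2, we can fix a $q_*$-admissible pair with $\gamma\varepsilon/2+\kappa\le(1+\eta)\Psi_{q_*}(\gamma)$ for large $n$. When $\gamma_*=0$, the pair has $\kappa=0$. Take its witness $G$ even in each coordinate, and simple if $q_*=1$. Form $G_\eta$ and $B_\eta$ as in (2), and write $\varepsilon'=\varepsilon+o_\eta(1)$.

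For $\zeta,\zeta'\in\mathbb R^2$ and a small $\eta'\le\eta$, put $W=W_{\eta'}(\zeta,\zeta')$ and
$$
\Gamma_1(\zeta)=G_\eta(\zeta)-G^0_{q_*}(\zeta),\qquad
\Gamma_2(\zeta,\zeta')=W\,\{G_\eta(\sqrt2\zeta)-G_\eta(\zeta)\}.
$$
Both are Schwartz functions, and
$$
B^*(\zeta,\zeta'):=B^0_{q_*}(\zeta)-t_{q_*}(\zeta)(\Gamma_1+\Gamma_2)=(1-W)B_\eta(\zeta)+\tfrac12WB_\eta(\sqrt2\zeta).
$$
We claim that
$$
|B^*(\zeta,\zeta')|+|B^*(\zeta',\zeta)|\le\varepsilon'+\kappa(|\zeta|^2+|\zeta'|^2)+\eta.\tag{6}
$$
The two terms containing the factor $W$ total at most $W\{\varepsilon'+\kappa(|\zeta|^2+|\zeta'|^2)\}$. Choose a disc outside which $|B_\eta|\le\eta$. If $\zeta$ or $\zeta'$ lies outside it, the other two terms total at most $(1-W)\{\varepsilon'+\kappa(|\zeta|^2+|\zeta'|^2)+\eta\}$. If both lie inside, those terms total at most $\eta$ once $\eta'$ is small. This proves (6).

By Lemma 3, replace $\Gamma_1$ and $\Gamma_2$, to within $\eta$, by finite sums $\widetilde\Gamma_1$ and $\widetilde\Gamma_2$. Their profiles have types $1+2\eta$ and $\sqrt2(1+2\eta)$, respectively. Also replace $q_*$ by $q$ in the factors $B^0_{q_*}$ and $t_{q_*}$ that define $B^*$, and call the result $\widetilde B$. These changes add at most $4\eta+o(1)$ to (6).

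If $q_*=1$, both $\Gamma_1$ and $\Gamma_2$ contain only angular frequencies $0,\pm2$ in $\zeta$, and frequency $0$ in $\zeta'$. Projection onto these frequencies is bounded in the norm of Lemma 3. We may therefore take every polynomial in the approximations to have the form
$$
Q_1(|\zeta|^2,|\zeta'|^2)+\zeta_2^2\,Q_2(|\zeta|^2,|\zeta'|^2).\tag{7}
$$

5. *The correction and its bias.* Put $\ell=4L/(1+3\eta)^2$, and define $\zeta_j\in\mathbb R^2$ by
$$
\zeta_{j1}^2=\ell(\lambda_j-w_j/\delta),\qquad\zeta_{j2}^2=\ell w_j/\delta .
$$
Then $|\zeta_j|^2=\ell\lambda_j$ and $t_q(\zeta_j)=\ell t_j$. Let $j'$ be the cell with the same category and arm as $j$ and the other surrogate value. Define
$$
F_j=(t_j^+-t_j^-)\Big\{w_j\frac{e^{-t_j}-V(\ell t_j)}{t_j}+\delta\widetilde\Gamma_1(\zeta_j)+\delta\widetilde\Gamma_2(\zeta_j,\zeta_{j'})\Big\}.
$$
In the profiles of $\widetilde\Gamma_2$, write the argument $|\zeta_j|^2+|\zeta_{j'}|^2$ as $\ell\Lambda/2$, where $\Lambda$ is the total intensity of the category over both arms. The two expressions agree on the model because treatment is balanced.

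Regard $F_j$ as an entire function of the twelve Poisson means of the category, and set $T_j=T_j^0+\widehat F_j$. Then
$$
ET_j=m_j\{\lambda_j-\delta\widetilde B(\zeta_j,\zeta_{j'})/\ell\}.
$$
Summing (6) over the $2d$ pairs of category and arm gives
$$
|ET-\tau|\le\delta\Big\{\frac{2d}{\ell n'}\big(\varepsilon+o_\eta(1)+o(1)\big)+\kappa\Big\}.
$$
Here $2d/(\ell n')\sim(1+3\eta)^2\gamma/2$, and $\gamma$ is bounded. Lemma 2(a) now gives the stated bias bound.

6. *Variance.* The function $F_j$ is a sum of boundedly many terms, each a product of three factors.

- The first is $\delta$ or $w_j$.
- The second is a polynomial in the Poisson means, of bounded degree and with coefficients $O(L^C)$. This uses (7) if $q_*=1$, and $\delta\asymp1$ otherwise.
- The third is a function $f(z_0)$, where $z_0\in\{t_j,\lambda_j,\Lambda\}$. Every mean appearing in the term is at most $Cz_0$.

With $\sigma=(1+2\eta)\sqrt\ell$, each such $f$ satisfies
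$$
|f(z)|\le C_ke^{\sqrt\ell}(1+|z|)^{-k}e^{\sigma|\operatorname{Im}\sqrt z|}+|e^{-z}|\qquad\text{for every }k.
$$
For $(e^{-z}-V(\ell z))/z$, use the maximum principle on the unit disc.

Apply Lemma 4. The sum $z_0$ becomes $z=z_0+\sqrt{z_0}Z'$, where $Z'$ is standard complex normal. The squared modulus of the first factor is at most $C\delta(1+z_0)^2(1+|Z|^2)$, where $Z$ is the full Gaussian vector. By (4), the decay $(1+|z|)^{-k}$ absorbs all powers of $z_0$, at the cost of powers of $|Z|$. For the part $|e^{-z}|$, we use $E[(1+|Z|)^C|e^{-z}|^2]\le C(1+z_0)^Ce^{-z_0}$. Therefore
$$
E\widehat F_j^{\,2}\le\delta e^{o(L)}E\big[(1+|Z|)^Ce^{\sigma|Z'|}\big]\le\delta e^{\sigma^2/4+o(L)}\le\delta e^{(1-\eta+o(1))L}.
$$
Categories are independent and $e^L\sim\delta d$. So the total correction has variance $o((\delta d/L)^2)$, which is $o(n^2r_{n,d,q})$. The sum $C\delta d$ of the remainders in (5) is of this order too. The triangle inequality for standard deviations completes the proof. ∎

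## B Masked priors and the dimension lower bound

Consider a regular sequence with $\delta d\to\infty$. By Lemma 2(a), we can fix $\gamma_0\in(0,\infty)$ such that, for large $n$,
$$
\Psi_{q_*}(\gamma_0)\min(1,\gamma/\gamma_0)\ge(1-\eta)\Psi_q(\gamma).\tag{8}
$$
Take $\gamma_0=\gamma_*$ if this is positive and finite. Otherwise take $\gamma_0$ small or large.

Choose an optimal certificate for $(q_*,\gamma_0)$, using the one in Lemma 1(b) if $q_*=1$. Multiply it by $W_{\eta'}$ for a small $\eta'\le\eta$, and call the result $\mu$. This measure has all moments, satisfies (3) for $(q_*,\gamma_0)$, and has value at least $(1-\eta)\Psi_{q_*}(\gamma_0)$. Its Fourier transform vanishes for $|\omega|<1-\eta$. In this appendix put
$$
\ell=\frac{4L}{1-5\eta},\qquad\nu=\frac{2(1-\eta)}{\gamma_0}\,\frac\mu{t_q}.
$$
For large $n$, we have $|\nu|(\mathbb R^2)\le1-\eta/2$ and $\int|\xi|^2d|\nu|\le2/\gamma_0$.

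A *stratum* is a pair consisting of a baseline category and a surrogate value. A stratum placed at $\xi$ has intensity $|\xi|^2$ and arrival probability $t_q(\xi)/|\xi|^2$. It contains $N$ arrived and $M$ missing records with probability
$$
p_{N,M}(\xi)=e^{-\xi_1^2-\xi_2^2}\,\frac{t_q(\xi)^N(\delta\xi_2^2)^M}{N!\,M!}.
$$
Put $\Delta_{N,M}=\int p_{N,M}(\xi/\sqrt\ell)\,d\nu(\xi)$. The next lemma supplies a distribution of larger strata, the *mask*, whose counts hide this signed mixture.

**Lemma 6 (Mask).** There is a distribution of strata whose intensity has second moment $O(L^2)$ and whose count probabilities $\bar p_{N,M}$ satisfy
$$
\sum_{N\ge1,\,M\ge0}\frac{\Delta_{N,M}^2}{\bar p_{N,M}}\le\delta L^Ce^{-(1+\eta)L}.
$$

*Proof.* 1. Take a smooth partition of unity $1=\chi_0+\sum_v\chi_v$ with bounded derivatives, indexed by finitely many unit vectors $v$. Let $\chi_0$ be supported in $|\omega|<1-\eta$, and let $\chi_v$ be supported where $v\cdot\omega\ge\max(1-2\eta,|\omega|/2)$.

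Put $y=\ell/4$, and let $K_v$ have Fourier transform $\chi_v(\omega)e^{-yv\cdot\omega}$. Integration by parts gives
$$
|K_v(\xi)|\le Cy^8e^{-(1-2\eta)y}(1+|\xi|)^{-8}.
$$
If $Q$ is a polynomial times a Gaussian, Fourier inversion gives
$$
Q=\check\chi_0*Q+\sum_vK_v*Q(\cdot-iyv).
$$
The measure $\mu$ annihilates the first term and has all moments. Hence
$$
\Big|\int Q\,d\mu\Big|\le Cy^8e^{-(1-2\eta)y}\sum_v\int\frac{|Q(\xi-iyv)|}{(1+|\xi|)^8}\,d\xi.\tag{9}
$$

2. Draw $v$ uniformly, and draw $\xi$ with density proportional to $(1+|\xi|)^{-8}$. Put $\zeta=(\xi-iyv)/\sqrt\ell$ and $\zeta^*=(|\zeta_1|,|\zeta_2|)$. The mask places the stratum at $\zeta^*$ or at $(|\zeta^*|,0)$, with equal probabilities. Its intensity $|\zeta^*|^2=(|\xi|^2+y^2)/\ell$ is at least $\ell/16$ and has second moment $O(L^2)$.

For $N\ge1$, apply (9) to $Q(\xi)=(p_{N,M}/t_q)(\xi/\sqrt\ell)$. We have $|t_q(\zeta)|\le t_q(\zeta^*)$, and $t_q(\zeta^*)\ge1$ for large $n$. It follows that
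$$
|Q(\xi-iyv)|\le e^{2y^2/\ell}p_{N,M}(\zeta^*).
$$
Thus $|\Delta_{N,M}|\le\varpi\,\bar p_{N,M}$, where $\varpi=L^Ce^{-(1-4\eta)\ell/8}$. Our choice of $\ell$ gives $\varpi^2\le L^Ce^{-(1+\eta)L}$.

3. If $q_*<1$, then $\delta\asymp1$ and the proof is complete. Suppose $q_*=1$. The terms with $M\ge1$ total at most $\varpi^2$ times the mask probability of $M\ge1$, which is $O(\delta L)$.

For $M=0$, the antisymmetry of $\mu$ lets us subtract from $Q$ the symmetric function obtained by replacing $t_q$ with $t_1$. Since
$$
|t_q(\zeta)^{N-1}-t_1(\zeta)^{N-1}|\le N\delta|\zeta^*|^{2(N-1)},
$$
the second component of the mask gives $|\Delta_{N,0}|\le CN\delta\varpi\,\bar p_{N,0}$. These terms total $O(\delta^2\varpi^2L^2)$. ∎

**Lemma 7 (Indistinguishable priors).** Along a regular sequence, there are numbers $b\ge0$ with
$$
b\ge\{1-o_\eta(1)-o(1)\}\,\delta\Psi_q(\gamma)-o(n^{-1/2}).
$$
For $|\theta|\le\eta$ and $|\beta|\le1-\eta$, there is a prior on $\mathcal M(d,q)$, together with a Poisson sample from the drawn law, such that the following hold uniformly in $\theta$ and $\beta$.

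(i) The sample has at least $n$ records with probability tending to one.

(ii) $\tau=\theta+\beta b+o_P(b+n^{-1/2})$.

(iii) The total variation distance between the sample laws at $(\theta,\beta)$ and $(\theta,0)$ tends to zero.

(iv) At $\beta=0$, the sample is equivalent to ancillary variables together with at most $n\{q+C\delta\min(1,\gamma)+o_P(1)\}$ independent signs of mean $\theta$.

*Proof.* 1. *Construction.* Suppose first that $\delta d\to\infty$. Take $J=2\min(d-1,\lfloor\gamma_0nL\rfloor)$ independent strata, two in each category, with $S(0)=S(1)$. Give each stratum a position and a number $g$ as follows.

- With probability $|\nu|(d\xi)$, place it at $\xi/\sqrt\ell$ and set $g=(d\nu/d|\nu|)(\xi)$.
- With probability $L^{-5}$, draw it from the mask and set $g=0$.
- Otherwise give it intensity zero and set $g=0$.

Next draw a sign $u_j$ with conditional mean $\theta+\beta g_j$. Throughout stratum $j$, set $Y(1)=(1+u_j)/2$ and $Y(0)=(1-u_j)/2$.

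The intensities satisfy $JE\lambda_j\le(1-5\eta+o(1))n$ and $JE\lambda_j^2=O(n/L)$. Add a filler category of intensity $n''-JE\lambda_j$, where $n''=n+n^{2/3}$. Its arrival probability is $q$, and each of its units has its own independent sign of mean $\theta$.

Let $\Lambda$ be the total intensity. Dividing all intensities by $\Lambda$ gives a law in $\mathcal M(d,q)$. Draw a Poisson$(\Lambda)$ number of records from that law.

2. *Concentration.* We have $\Lambda=n''+o_P(\sqrt n)$, which gives (i). Also $\tau=\theta+\sum_j\lambda_j(u_j-\theta)/\Lambda$. The sum has variance $O(n/L)$ and mean $\beta n''b$, where
$$
b=\frac J{\ell n''}\int|\xi|^2d\nu=\frac{2(1-\eta)J}{\gamma_0\ell n''}\,\delta\int\frac{\xi_2^2}{t_q}\,d\mu .
$$
The second equality uses $|\xi|^2=t_q+\delta\xi_2^2$ and $\mu(\mathbb R^2)=0$. Since $J\sim2nL\min(\gamma,\gamma_0)$, (8) gives the bound on $b$. This also proves (ii).

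3. *Comparison.* The data from a stratum reduce to $(N,M)$ and, if $N\ge1$, the sign $u$. The counts have probabilities $p'_{N,M}\ge L^{-5}\bar p_{N,M}$ that do not depend on $(\theta,\beta)$. For $N\ge1$, the triple $(N,M,u)$ has probability
$$
\tfrac12\{p'_{N,M}(1+\theta u)+\beta u\Delta_{N,M}\}.
$$
By Lemma 6, its chi-square divergence from the case $\beta=0$ is at most $\delta L^Ce^{-(1+\eta)L}$. This is $o(1/J)$, because $J\le2d$. The product formula for chi-square divergence proves (iii).

At $\beta=0$, there is one independent sign for each arrived filler record and one for each stratum with $N\ge1$. Their number is at most the number of arrivals, which proves (iv).

If $\delta d$ is bounded, then $\delta\Psi_q(\gamma)=O(1/n)$. In that case use the filler alone, with $b=0$. ∎

## C Testing reductions

**Lemma 8 (Lower bounds).** Along a regular sequence, $R^*_{n,d,q}\ge(1-o(1))\,r_{n,d,q}$. If also $n\delta^2\Psi_q(\gamma)^2\to\infty$, then
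$$
L^*_{n,d,q,\alpha}\ge(1-o(1))\,2(1-\alpha)\delta\Psi_q(\gamma).
$$

*Proof.* Apply any procedure to the first $n$ records of the sample in Lemma 7, returning zero if there are fewer. Write $E_{\theta,\beta}$ for expectation under that prior.

1. *Risk.* Put $b'=(1-\eta)b$ and $s^2=1/(nq)+b'^2$, and fix $K\ge5$. For every real $x$,
$$
\frac12\sum_\pm\min\{(x\mp b')^2,K^2s^2\}\ge b'^2+\min\{x^2,K^2s^2/4\}.
$$
Indeed, there is no truncation on the left if $|x|\le(K-1)s$, and otherwise both terms are at least $(K-2)^2s^2$.

Truncate the loss at $K^2s^2$ and average over $\beta=\pm(1-\eta)$. Parts (i)–(iii) of Lemma 7 give, for every estimator $T$,
$$
\sup_PE_P(T-\tau)^2\ge b'^2+\sup_{|\theta|\le K/\sqrt n}E_{\theta,0}\min\Big\{(T-\theta)^2,\frac{K^2}{4nq}\Big\}-o(s^2).
$$

If $\delta\min(1,\gamma)\to0$, part (iv) leaves at most $(1+o_P(1))nq$ signs. By the local asymptotic minimax theorem, the supremum is then at least $(1-\epsilon_K-o(1))/(nq)$, where $\epsilon_K\to0$ as $K\to\infty$. Otherwise $\delta\min(1,\gamma)$ has a positive limit, and $1/(nq)$ is negligible compared with $b'^2$. Let $K\to\infty$ and $\eta\to0$.

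2. *Length.* Now $\sqrt n\,b\to\infty$. Take $\theta=0$, and let $I$ be honest. For each $|\beta|\le1-\eta$, honesty and (ii) show that $I$ comes within $\eta b$ of $\beta b$ with probability at least $1-\alpha-o(1)$ under $(0,\beta)$. By (iii), the same holds under $(0,0)$. Since $I$ is connected, integrating over $\beta$ as in Pratt [1961] gives
$$
E_{0,0}|I|+2\eta b\ge(1-\alpha-o(1))\,2(1-\eta)b .
$$
Let $\eta\to0$. ∎

## D Verification note

The proofs have not been machine-checked. They use no theorem from CausalSmith [2026]. Beyond textbook analysis, they rely on the following results.

- **Paley–Wiener–Schwartz** [Hörmander, 1990, Section 7.3]. A bounded real function lies in $\mathcal B_\sigma$ exactly when it extends to an entire function bounded by $C(1+|\zeta|)^ke^{\sigma|\operatorname{Im}\zeta|}$. Such a bound survives division by a polynomial when the quotient is entire. Members of $\mathcal B_\sigma$ have bounded derivatives and satisfy $|G(\zeta)|\le\|G\|_\infty e^{\sigma|\operatorname{Im}\zeta|}$.
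- **Duffin–Schaeffer inequality** [Boas, 1954, Section 6.2]. If $F\in\mathcal B_1$ on the line, then $|F(iy)|\le\|F\|_\infty\cosh y$.
- **Bessel functions** [Watson, 1944]. We have $\cos(s\sin\vartheta)=J_0(s)+2\sum_{k\ge1}J_{2k}(s)\cos2k\vartheta$. Also $J_{2k}(s)\ge0$ for $k\ge1$ and $0\le s\le5$, and $|J_0(s)|\le\sqrt{2/(\pi s)}$ for $s>0$.
- **Local asymptotic minimax theorem** [van der Vaart, 1998, Theorem 8.11]. For $m$ independent signs of mean $\theta$,
$$
\lim_{K\to\infty}\liminf_{m\to\infty}\ \inf_T\sup_{|\theta|\le K/\sqrt m}E_\theta\min\{m(T-\theta)^2,K\}\ge1 .
$$

## E Proofs of the main results

**Proof of Theorem 1.** Draw a Poisson$(n')$ count. If it is at most $n$, apply the estimator of Lemma 5 to that many records and project onto $[-1,1]$. Otherwise return zero. The second event has probability $o(1/n)$. Let $\widehat\tau$ be the average of this value over the count.

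By Jensen's inequality and Lemma 5, the risk of $\widehat\tau$ is at most $\{1+o_\eta(1)+o(1)\}r_{n,d,q}$. Let $\eta\to0$ and combine with Lemma 8. The ratio $R^*_{n,d,q}/r_{n,d,q}$ tends to one along every regular sequence, and hence uniformly. ∎

**Proof of Theorem 2.** Lemma 8 gives the lower bound. Let $\bar b$ be the bias bound in Lemma 5. The function $(|x-\tau|-\bar b)_+^2$ is convex in $x$, so
$$
E(|\widehat\tau-\tau|-\bar b)_+^2\le\operatorname{Var}T+o(1/n)=o(\delta^2\Psi_q(\gamma)^2).
$$
The interval centered at $\widehat\tau$ with radius $\bar b+\eta\delta\Psi_q(\gamma)$ therefore has coverage tending to one, uniformly over laws.

Compute this interval from all but $k$ records, where $k$ is fixed and large. The treatments of the remaining records are independent fair coins. Use them to select an event with probability in $[\alpha-2^{1-k},\alpha-2^{-k}]$, and report $\{0\}$ on that event. The resulting interval is honest for large $n$. Letting $k\to\infty$ and $\eta\to0$ gives the stated expected length. ∎

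**Proof of Theorem 3.** The two inequalities, and equality at $q=1$, are in Lemma 1(c).

1. *A witness for $9/10\le q<1$.* Take $f,\varepsilon,\kappa$ from Lemma 1(a). Put
$$
h=\frac\delta{1+q}\le\frac1{19},\qquad\lambda=s^2=\xi_1^2+\xi_2^2,\qquad y=\frac{\xi_2^2-\xi_1^2}\lambda .
$$
Define
$$
g=8J_2(s)+\sum_{k\ge2}8k^2(hy)^{k-2}J_{2k}(s),
$$
$$
(1+q)B=yf(\lambda)+\frac h{1-h^2}(y^2-1)\{g-f(\lambda)\}.
$$
The functions $f(\lambda)$, $8J_2(s)-f(\lambda)$ and $J_{2k}(s)$ are divisible by $\lambda$, $\lambda^2$ and $\lambda^k$, respectively. Hence each corresponding term of $B$ is entire. By (1), the terms with $k\ge2$ lie in $\mathcal B_1$, and their sup norms are summable. So $B$ is entire and obeys a Paley–Wiener bound with $\sigma=1$.

Differentiating the Bessel expansion twice at $\vartheta=0$ gives $\sum_{k\ge1}8k^2J_{2k}(s)=s^2$. On the two complex lines where $t_q=0$, away from the origin, we have $\lambda=\delta\xi_2^2$ and $hy=1$. There $g=\lambda$, and so $B=\xi_2^2$. It follows that $G=(\xi_2^2-B)/t_q$ is entire. It is bounded on $\mathbb R^2$, and therefore lies in $\mathcal B_1$.

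2. *The bound on its residual.* Put $\Omega=\varepsilon+\kappa\lambda$. By step 4 of Lemma 1, the pair $(\varepsilon/2,\kappa/2)$ is $1$-admissible. Since $\Psi_1=\psi/2$,
$$
\Omega\ge\lambda\psi(2/\lambda)\ge\frac{\pi\lambda}{\lambda+4},
$$
where the last inequality uses $\arctan\psi\le\psi$. We show that $|g|\le8\Omega$.

If $s\le9/2$, all the $J_{2k}(s)$ are nonnegative, so $|g|\le\lambda$. Since $\lambda+4\le24.25<8\pi$, this gives $|g|\le8\Omega$.

If $s\ge9/2$, Parseval's identity gives
$$
\sum_{k\ge1}J_{2k}(s)^2\le\frac{1+J_0(2s)}4\le\frac13 .
$$
The squared coefficients of $g$ sum to at most $64+\sum_{k\ge2}64k^4\,19^{4-2k}<1104$. By Cauchy–Schwarz, $|g|<19.2$. In this range $8\Omega>20$.

Thus $|g-f|\le9\Omega$ everywhere. Using $1-y^2\le2(1-|y|)$ and $2h/(1-h^2)\le1/9$, we obtain
$$
(1+q)|B|\le|y|\,\Omega+(1-|y|)\,\Omega=\Omega .
$$
Hence $\Psi_q(\gamma)\le\psi(\gamma)/(1+q)$, which gives equality.

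3. *Failure for $q\le1/2$.* Let $(\varepsilon,0)$ be admissible, with residual $B$. The function $z\mapsto B(z,2/\sqrt q)$ lies in $\mathcal B_1$ and is bounded by $\varepsilon$. It equals $4/q$ at $z=2i$, where $t_q$ vanishes. The Duffin–Schaeffer inequality gives $\varepsilon\ge4/(q\cosh2)$. Since $(1+q)/q\ge3$ and $12/\cosh2>\pi$, Lemma 2(b) yields
$$
\lim_{\gamma\to0}\frac{\Psi_q(\gamma)}\gamma\ge\frac2{q\cosh2}>\frac\pi{2(1+q)}=\lim_{\gamma\to0}\frac{\psi(\gamma)}{(1+q)\gamma}.\qquad∎
$$

## References

Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

CausalSmith (2026). Machine-generated manuscript on minimax estimation and honest inference in balanced randomized experiments with outcomes missing at random and arrival floor $q\in[1/2,1]$.

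Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61, 2835–2885.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16, 120–133.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

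van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
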